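# Sensor Placement for Kalman Filtering with Noisy Sensors and Few Inputs: Approximation Schemes and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is driven by $r$ stochastic inputs, and noisy sensors must be placed under a budget to minimize the steady-state error of the Kalman filter. For general systems, this problem is NP-hard to approximate within any constant. We show that on undirected diffusion and consensus networks it reduces, up to a factor $1+\varepsilon$, to a problem of dimension $O(r\log^2(N/\varepsilon))$. Here $N$ bounds the total weight of the network and the signal-to-noise ratio. For fixed $r$, this gives $(1+\varepsilon)$-approximations for sensor placement and sensor attack in time quasi-polynomial in $N$, with arbitrary costs. Resilient placement has a similar scheme when compared with the optimum for a $(1+\varepsilon)$ times larger attack budget. We then prove lower bounds that hold for a single input. Quasi-polynomial time is necessary for placement under the Exponential Time Hypothesis. Approximation becomes strongly NP-hard if the network is directed, or if the slack in the attack budget is removed.

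## I. Introduction

Choosing where to install sensors is a basic step in the design of a state estimator. For the steady-state Kalman filter, the problem is NP-hard [2] and has no polynomial-time constant-factor approximation unless P = NP [3]. The authors of [3] therefore asked which classes of systems allow near-optimal algorithms.

Ye, Roy and Sundaram [1] proposed exploiting the fact that a large diffusion network may have very few sources of randomness. They introduced the *Graph-based Kalman Filtering Sensor Placement (GKFSP)* problem, its attack version *(GKFSA)*, and its resilient version *(RGKFSP)*. For one input and noise-free sensors, they gave algorithms based on the distance from the input to the nearest sensor. They left open the treatment of sensor noise and of multiple inputs.

This paper treats both together. Distance no longer determines the error, even as the noise tends to zero (Example 1). Nevertheless, having few inputs helps. The state of an undirected network stays so close to a low-dimensional subspace that noisy sensors cannot detect the difference.

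### Contributions

First, we assign to each node a vector of dimension $d=O(r\log^2(N/\varepsilon))$. These vectors control the error covariance of every placement up to a factor $1+\varepsilon$ (Theorem 1). The result allows eigenvalues at $\pm1$, and it has an analogue for rapidly mixing directed networks. For one input and fixed $\varepsilon$, the order $\log^2N$ is optimal.

Second, we obtain approximation schemes for all three problems of [1] (Theorems 2 and 3). With unit costs, the convex relaxation is nearly exact once the budget is of order $d/\varepsilon^2$ (Corollary 1).

Third, we show that placement on undirected single-input networks cannot be approximated in time $N^{o(\log N)}$ under the Exponential Time Hypothesis (ETH). Unless NP has quasi-polynomial algorithms, the schemes also cannot be extended to all directed networks, or to resilient placement without slack (Theorem 4).

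### Related work

A recent survey is [4]. Guarantees for greedy selection depend on system-specific measures of supermodularity [5], and the resilient guarantees in [6] require submodularity. Convex relaxations were studied in [7]. To our knowledge, no approximation scheme was known for noisy placement on general undirected diffusion networks, even with one input.

For experimental design in dimension $d$, near-optimal rounding is possible with budgets of order $d/\varepsilon^2$ [8]. There is also a scheme with running time $n^{O(d\log d/\varepsilon^2)}$ [9]. Applied directly to an $n$-node network, these results have $d=n$ and do not improve on exhaustive search.

We use several known ideas:

- The subspace in Theorem 1 comes from the rational approximation argument for low-rank Gramians [10], [11]. Reduced models were used for sensor selection with Gramian objectives in [12].
- Lemma 3 is standard rounded dynamic programming (cf. [13]), carried out in a barycentric spanner [14].
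- Lemma 4 is analyzed by sensitivity sampling [15] and the peeling argument of [16].
- The lower bounds use the classical limit that nonminimum-phase zeros impose on filtering [17]. They encode covering problems in zeros, as [18] does in eigenvectors, and they space the zeros as in Newman's construction [19].

### Notation and terminology

We write $[n]=\{1,\dots,n\}$ and $h(S)=\sum_{j\in S}h_j$. Sets are identified with their indicator vectors. The positive semidefinite order is $\preceq$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. For a function, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are its root mean square and maximum modulus on the unit circle. Quasi-polynomial means $\exp((\log N)^{O(1)})$.

## II. Problem Formulation

**Definition 1.** A *diffusion network* on $n\ge2$ nodes is a matrix $A$ with $A_{ij}=\omega_{ij}/D_i$, where $\omega_{ij}\ge0$ and $D_i\ge1$ are integers and $D_i\ge\sum_j\omega_{ij}$. We call it *undirected* if $\omega_{ij}=\omega_{ji}$ and the graph of positive weights is connected.

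Consensus dynamics have $D_i=\sum_j\omega_{ij}$ at every node, and strict inequality models leakage. The system and the available measurements are
$$x[k+1]=Ax[k]+Bw[k],\qquad y_j[k]=x_j[k]+\sigma_jv_j[k].$$
The matrix $B$ consists of $r$ distinct columns of the identity. The noises are zero-mean, white, and uncorrelated with each other and with $x[0]$. The covariance of $w[k]$ is $W$, each $v_j[k]$ has variance one, and each $\sigma_j>0$ is rational. We assume that $(A,BW^{1/2})$ is stabilizable. Put
$$\rho=\max\Big\{2,\frac{\|W\|^{1/2}}{\min_j\sigma_j}\Big\},\qquad N=\max\Big\{\rho,\sum_iD_i\Big\}.$$
For example, $N$ is polynomial in $n$ for neighbor averaging on an unweighted graph with a polynomially bounded signal-to-noise ratio.

In a *fractional placement* $\mu\in[0,1]^n$, sensor $j$ reports $\sqrt{\mu_j}\,x_j/\sigma_j+v_j$. Let $\Sigma(\mu)$ and $\Sigma^*(\mu)$ be the steady-state *a priori* and *a posteriori* error covariances. They are finite and independent of the initial covariance when the system is detectable. Otherwise the errors diverge [20]. We may therefore take $x[0]=0$.

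Throughout, $J(\mu)$ denotes either $\operatorname{trace}\Sigma(\mu)$ or $\operatorname{trace}\Sigma^*(\mu)$, with the value $+\infty$ in the undetectable case. Every result holds for both choices. The placement costs $h_j$, attack costs $f_j$, and budgets $H,F$ are nonnegative integers.

### A. The Sensor Placement Problem

**Problem 1 (GKFSP).** Minimize $J(S)$ over $S\subseteq[n]$ with $h(S)\le H$.

### B. The Sensor Attack Problem

**Problem 2 (GKFSA).** Given $S$, find a set $T$ attaining
$$J_F(S)=\max\{J(S\setminus T):T\subseteq S,\ f(T)\le F\}.$$

### C. The Resilient Sensor Placement Problem

**Problem 3 (RGKFSP).** Minimize $J_F(S)$ over $S\subseteq[n]$ with $h(S)\le H$.

We fix a rational $\varepsilon\in(0,1]$ and put $\delta=\varepsilon/20$, so that
$$(1+\delta)^9/(1-3\delta)\le1+\varepsilon.\tag{1}$$
Our running-time bounds omit factors polynomial in the input length. They count an evaluation of $J$, which is one Riccati equation, as one step. Evaluations with relative error $O(\varepsilon)$ would only change the constant multiplying $\varepsilon$.

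## III. Solving the GKFSP and GKFSA Problems

We first record two standard facts.

**Lemma 1.** The eigenvalues of an undirected diffusion network lie in $[-1,1]$. Each of $\pm1$ has multiplicity at most one, and the other eigenvalues have modulus at most $1-1/(4N^2)$.

*Proof.* Let $D=\operatorname{diag}(D_i)$, so that $D^{1/2}AD^{-1/2}$ is symmetric. For $e=\pm1$,
$$E(u):=u^TD(I-eA)u=\sum_{i<j}\omega_{ij}(u_i-eu_j)^2+\sum_i\ell_iu_i^2,$$
with integers $\ell_i\ge0$. Thus the eigenvalues lie in $[-1,1]$. Change the signs of coordinates so that the terms on a spanning tree become $\omega_{ij}(u_i-u_j)^2$. Then $E$ can vanish only on constant vectors, which proves the multiplicity claim.

Take an eigenvector $u$ with eigenvalue $\lambda\ne e$, scaled so that $\max u_i=\max|u_i|=1$ in these coordinates. Suppose that $E(u)<1/(4n)$. Cauchy–Schwarz along the tree gives $u_i>1/2$ for all $i$. If $E$ vanishes on constants, this contradicts the $D$-orthogonality of eigenvectors. Otherwise $E$ contains a term $(u_i+u_j)^2$ or $u_i^2$, giving $E(u)>1/4$, again a contradiction. Hence $1-e\lambda=E(u)/u^TDu\ge1/(4nN)\ge1/(4N^2)$. ∎

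**Lemma 2.** The function $J$ is convex on $[0,1]^n$.

*Proof.* Rescale measurement $j$ to $x_j+\sigma_jv_j/\sqrt{\mu_j}$. At a finite time, a linear estimate of a state coordinate, with coefficient vector $g_j$ for sensor $j$, has error variance
$$\|a(g)\|^2+\sum_j\sigma_j^2\|g_j\|^2/\mu_j.$$
Here $a$ is affine, and $g_j=0$ is required when $\mu_j=0$. This expression is jointly convex in $(g,\mu)$. Minimizing over $g$, summing over coordinates, and passing to the limit preserve convexity. ∎

All of our algorithms rest on the following result.

**Theorem 1.** Consider either of the following cases.

(a) The network is undirected, and its eigenvalues other than $\pm1$ have modulus at most $1-\gamma$ for a given $\gamma\in(0,1]$. With $\kappa=(\max_iD_i/\min_iD_i)^{1/2}$, put
$$d_0=2+2r\Big\lfloor1+\log_2\frac1\gamma\Big\rfloor\Big\lceil\log_2\frac{\kappa\rho}{\gamma\delta}\Big\rceil.$$

(b) The matrix $A$ is row-stochastic, irreducible and aperiodic, and $\|A^\tau-\lim_tA^t\|_\infty\le1/2$ for a given integer $\tau\ge1$. Put
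$$d_0=1+r\tau\lceil\log_2(2\sqrt n\,\tau\rho/\delta)\rceil.$$

Then one can compute in polynomial time vectors $c_1,\dots,c_n\in\mathbb Q^d$, with $d\le\min\{n,d_0\}$, that have the following property. Let $M(\mu)=\sum_j\mu_jc_jc_j^T$. For all $\mu,\mu'\in[0,1]^n$ and $\alpha\ge1$,
$$M(\mu)\preceq\alpha M(\mu')\quad\Longrightarrow\quad J(\mu')\le\alpha(1+\delta)^4J(\mu).\tag{2}$$
When $J(\mu)$ is finite, the conclusion also holds in the semidefinite order for $\Sigma$ and for $\Sigma^*$.

In particular, Lemma 1 gives $d=O(r\log N\log(N/\varepsilon))$ for every undirected network.

*Proof. Step 1: a subspace that nearly contains the state.* Let $\mathcal U=\ker(A^2-I)$. Let $\Pi$ be the spectral projector of $A$ for the eigenvalues other than $\pm1$. We choose a rational function $b=b_1/b_2$, with polynomials $b_1,b_2$ of degree at most $m$, such that $|b|=1$ on the unit circle and
$$\|b(A)(zI-A)^{-1}\Pi\|\le\delta/\rho\qquad(|z|=1,\ z\ne\pm1).\tag{3}$$
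In each case, let $s$ be the ceiling in the formula for $d_0$.

In case (a), put $L=\lfloor\log_2(1/\gamma)\rfloor$, $a_\ell=1-2^{-\ell}$, and
$$b(z)=\prod_{\ell=0}^L\Big(\frac{z-a_\ell}{1-a_\ell z}\cdot\frac{z+a_\ell}{1+a_\ell z}\Big)^s,\qquad m=2s(L+1).$$
Each fraction has modulus at most one on $[-1,1]$. For $0\le\lambda\le1-\gamma$, choose $\ell\le L$ with $2^{-\ell-1}<1-\lambda\le2^{-\ell}$. Then $0\le(\lambda-a_\ell)/(1-a_\ell\lambda)\le1/2$. Since $b$ is even, $|b|\le2^{-s}$ on $[-1+\gamma,1-\gamma]$. Symmetrizing $A$ now bounds the left side of (3) by $\kappa2^{-s}/\gamma\le\delta/\rho$.

In case (b), take $b(z)=z^m$ with $m=s\tau$. The left side of (3) is at most
$$\sum_{t\ge m}\|A^t\Pi\|\le\sqrt n\sum_{t\ge m}2^{-\lfloor t/\tau\rfloor}=2\sqrt n\,\tau2^{-s}\le\delta/\rho.$$

Let $\mathcal K$ be the span of $\mathcal U$ and the columns of $A^ib_2(A)^{-1}B$ for $0\le i<m$. If $d_0\ge n$, simply take $\mathcal K=\mathbb R^n$. Then $d:=\dim\mathcal K\le\min\{n,d_0\}$. Compute a rational basis matrix $U$ of $\mathcal K$, and set
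$$P=U(U^TU)^{-1}U^T,\qquad c_j=U^Te_j/\sigma_j.$$

For fixed $z$, the function $(b(z)-b(\lambda))/(z-\lambda)$ is $1/b_2(\lambda)$ times a polynomial in $\lambda$ of degree less than $m$. Hence $I-P$ annihilates $(b(z)I-b(A))(zI-A)^{-1}B$. It also annihilates the invariant subspace $\mathcal U$. Therefore
$$(I-P)(zI-A)^{-1}B=b(z)^{-1}(I-P)\,b(A)(zI-A)^{-1}\Pi B.$$
The causal map $w\mapsto(I-P)x$ has the exponentially decaying impulse response $(I-P)A^t\Pi B$. By (3) and Parseval's identity, its $\ell^2$ gain on every finite horizon is at most $\delta/\rho$.

*Step 2: projecting the measurements changes the error by a small factor.* Put $C=\operatorname{diag}(\sqrt{\mu_j}/\sigma_j)$. For the same state process, compare the measurements $y=Cx+v$ and $\tilde y=CPx+v$. Write $w=W^{1/2}\bar w$, where $\bar w$ has identity covariance, and stack all signals over a finite horizon. Step 1 gives $y-\tilde y=\mathcal T\bar w$ with $\|\mathcal T\|\le\delta$.

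A linear estimate $g^Ty$ of a scalar $u^Tx[k]$ has an error of the form $a^T\bar w-g^Tv$, with standard deviation $(\|a\|^2+\|g\|^2)^{1/2}$. Applying the same coefficients to $\tilde y$ changes $a$ by at most $\delta\|g\|$ in norm. The standard deviation thus grows by at most a factor $1+\delta$. The same holds with $y$ and $\tilde y$ exchanged.

The Kalman filter is the best linear estimator, and $u$ is arbitrary. So the error covariances of the two models at time $k$, whether *a priori* or *a posteriori*, satisfy
$$(1+\delta)^{-2}\Sigma_k(\mu)\preceq\tilde\Sigma_k(\mu)\preceq(1+\delta)^2\Sigma_k(\mu).\tag{4}$$

*Step 3: comparing placements.* The information matrix of $\tilde y$ is
$$Y(\mu)=PC^2P=U(U^TU)^{-1}M(\mu)(U^TU)^{-1}U^T.$$
The measurement update $\Sigma\mapsto\Sigma^{1/2}(I+\Sigma^{1/2}Y\Sigma^{1/2})^{-1}\Sigma^{1/2}$ is nondecreasing in $\Sigma$ and nonincreasing in $Y$. Replacing $(\Sigma,Y)$ by $(\alpha\Sigma,Y/\alpha)$ multiplies it by $\alpha$. Induction on $k$ therefore shows that $M(\mu)\preceq\alpha M(\mu')$ implies $\tilde\Sigma_k(\mu')\preceq\alpha\tilde\Sigma_k(\mu)$. Apply (4) twice and let $k\to\infty$. ∎

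In the rest of this section and in Section IV, the network satisfies (a) or (b), and $d$, $c_j$ and $M$ are given by Theorem 1.

### A. An Approximation Scheme for GKFSP and GKFSA

Every finite family of vectors contains a *spanner*: a basis of its span in which every member has coordinates in $[-1,1]$. By Cramer's rule, a basis of maximum volume has this property.

**Lemma 3.** Let $V\subseteq[n]$ and $\chi\in\mathbb Z^n$. In $(n/\delta)^{O(d^2)}$ steps, one can list subsets of $V$ so that every $S\subseteq V$ has a listed $S'$ with
$$\chi(S')\le\chi(S),\qquad(1+\delta)^{-1}M(S)\preceq M(S')\preceq(1+\delta)M(S).$$

*Proof.* Enumerate the sets $\mathcal B\subseteq V$ whose vectors are linearly independent. Let $V_{\mathcal B}$ consist of those $j\in V$ for which $c_j$ has a coordinate vector $u_j\in[-1,1]^{\mathcal B}$ in this basis. Round each entry of $u_ju_j^T$ to the nearest multiple of $\delta/(nd)$. Subset sums of the rounded matrices take $(n/\delta)^{O(d^2)}$ values.

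Start from $\mathcal B$ and process the other members of $V_{\mathcal B}$ one at a time, storing a cheapest set for each attainable sum. List the sets stored at the end.

Given $S$, let $\mathcal B$ be a spanner of its vectors. Let $S'\supseteq\mathcal B$ be the stored set with the same rounded sum, so that $\chi(S')\le\chi(S)$. The matrices $\sum_Su_ju_j^T$ and $\sum_{S'}u_ju_j^T$ differ by at most $\delta/d$ in each entry, and hence by at most $\delta$ in norm. Both dominate the identity, because both sets contain $\mathcal B$. The claim follows. ∎

**Theorem 2.** GKFSP and GKFSA can be approximated within a factor $1+\varepsilon$, without exceeding their budgets, deterministically in $(n/\varepsilon)^{O(d^2)}$ steps. For undirected networks, this is at most $\exp(O(r^2\log^5(N/\varepsilon)))$.

*Proof.* For GKFSP, apply Lemma 3 with $V=[n]$ and $\chi=h$, and return the best listed set of cost at most $H$.

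For GKFSA with installed set $S$, take $V=S$ and $\chi=-f$. Among the listed sets $S'$ with $f(S')\ge f(S)-F$, choose one that maximizes $J$, and attack $S\setminus S'$.

In each case, the listed representative of an optimal solution is feasible. By (2), its value is within a factor $(1+\delta)^5$ of the optimum. ∎

If $r,\gamma,\kappa,\rho$ and $\varepsilon$ are fixed, as for regular expanders with a fixed number of inputs and a fixed noise level, then $d$ is bounded and both algorithms are polynomial.

### B. The Convex Relaxation

Suppose that the costs equal one on a set of admissible nodes and exceed $H$ elsewhere. Consider minimizing $J(\mu)$ over fractional placements on the admissible nodes with $\sum_j\mu_j\le H$. By Lemma 2, this is a convex program.

**Corollary 1.** If $H\ge5d/\delta^2$, every feasible $\mu$ can be rounded in polynomial time to a feasible set $S$ with $J(S)\le(1+\varepsilon)J(\mu)$.

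*Proof.* We use the rounding theorem of [8, Theorem 2.1 and Eq. (2.2)]. For vectors in $\mathbb R^d$, $\delta\le1/3$, $H\ge5d/\delta^2$ and $\mu\in[0,1]^n$ with $\sum_j\mu_j\le H$, it finds in polynomial time a set $S$ in the support of $\mu$ with $|S|\le H$ and $M(S)\succeq(1-3\delta)M(\mu)$. Now apply (2) and (1). ∎

Smaller budgets can be searched exhaustively. For fixed $r$ and $\varepsilon$, these undirected instances therefore need either one convex program or $N^{O(\log^2N)}$ steps.

## IV. Solving the RGKFSP Problem

The matrix $M(S)$ does not record how much of its information an attacker can remove. We use a function that caps the contribution of each sensor. For a symmetric $d\times d$ matrix $Q$, define
$$g_j(Q)=\min\{|c_j^TQc_j|,1\},\qquad\phi_S(Q)=\sum_{j\in S}g_j(Q).$$

**Lemma 4.** Let $V\subseteq[n]$. In $\exp(O(d^4\delta^{-4}\log^5n))$ steps, one can deterministically list subsets of $V$ so that every $S\subseteq V$ has a listed $S'$ with $h(S')\le h(S)$ and $\phi_{S'}\ge(1-\delta^2)\phi_S$ everywhere.

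*Proof.* We may discard the indices with $c_j=0$ and assume that $V$ is nonempty.

*A finite test set.* It suffices to consider $Q$ in the span of the matrices $c_jc_j^T$, $j\in V$, which has dimension at most $d^2$. The hyperplanes $c_j^TQc_j\in\{-1,0,1\}$ divide this space into polyhedra that contain no line. Their vertices form a set $\mathcal Q$ of size at most $(3n)^{d^2}$, which can be enumerated by solving linear systems.

On each polyhedron, every $g_j$ is affine and bounded, so it is constant along recession directions. Thus the vector $(g_j(Q))_{j\in V}$ is a convex combination of its values at the vertices. An inequality $\phi_{S'}\ge\alpha\phi_S$ therefore holds everywhere if it holds on $\mathcal Q$.

*Few functions approximate all the $\phi_S$.* Put
$$\xi=\frac{\delta^2}{2\lceil\log_2n\rceil},\qquad\Psi=d^2(1+\ln n),\qquad K=\lceil3\Psi\xi^{-2}\ln(4|\mathcal Q|)\rceil.$$
Split $S$ into layers $\mathcal B_1,\mathcal B_2,\dots$ by repeatedly removing a spanner of the remaining matrices $c_jc_j^T$. Let $t_j$ be the number of the layer containing $j$. For every $t\le t_j$, the spanner property and the subadditivity of $\min\{\cdot,1\}$ give $g_j\le\sum_{i\in\mathcal B_t}g_i$. Each layer has at most $d^2$ elements. Hence
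$$t_jg_j\le\phi_S,\qquad\sum_{j\in S}1/t_j\le\Psi.$$

Draw the function $\Psi t_jg_j$ with probability $1/(\Psi t_j)$ for each $j\in S$, and the zero function with the remaining probability. The draw has mean $\phi_S$ and lies between $0$ and $\Psi\phi_S$. By the Chernoff bound, the average of $K$ independent draws falls outside $(1\pm\xi)\phi_S$ at a given $Q$ with probability at most $2e^{-\xi^2K/(3\Psi)}\le1/(2|\mathcal Q|)$.

Some average $\psi_S$ therefore lies within $(1\pm\xi)\phi_S$ on all of $\mathcal Q$. Each draw is either zero or specified by a pair $(j,t_j)$. So, over all $S$, there are at most $(n^2+1)^K$ possible functions $\psi_S$. If $\psi_S=\psi_{S'}$, then $\phi_{S'}\ge(1-2\xi)\phi_S$.

*Constructing the list.* To *prune* a family of sets, scan it in order of increasing cost. Discard $S$ if a set $S'$ already kept satisfies $\phi_{S'}\ge(1-2\xi)\phi_S$ on $\mathcal Q$. The kept sets have distinct functions $\psi_S$, so at most $(n^2+1)^K$ remain. The algorithm never needs to compute these functions.

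For $V=\{j\}$, use the list $\{\emptyset,\{j\}\}$. Otherwise, split $V$ into halves, compute their lists recursively, form all unions of one set from each list, and prune. Both $h$ and $\phi$ are additive over disjoint sets. Each level thus loses a factor $1-2\xi$ in $\phi$ without increasing the cost, and the total factor is at least $1-\delta^2$. The running time is $\exp(O(K\log n))$. ∎

### A. An Algorithm for RGKFSP

**Algorithm 1.**

1. Set aside the nodes $V_0=\{j:f_j\le\delta F/n\}$.
2. Put the nodes with $f_j>F$ in one class. Divide the remaining nodes into $O(\delta^{-1}\log(n/\delta))$ classes, within each of which the attack costs differ by at most a factor $1+\delta$.
3. Apply Lemma 4 to each class. Form all unions of one listed set per class, and keep those with placement cost at most $H$.
4. For each remaining union, estimate $J_F$ by the attack algorithm of Theorem 2.
5. Return a union $\hat S$ with the smallest estimate.

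**Theorem 3.** Algorithm 1 takes $\exp(O(d^4\varepsilon^{-5}\log^6(n/\varepsilon)))$ steps. Its output satisfies $h(\hat S)\le H$ and
$$J_F(\hat S)\le(1+\varepsilon)\min_{h(S)\le H}J_{(1+\varepsilon)F}(S).$$

*Proof.* The running time follows by multiplying the list sizes. Let $S$ attain the minimum, and let $S_i$ be its intersection with class $i$. Let $S_i'$ be the representative of $S_i$ from Lemma 4. The union $S'$ of the sets $S_i'$ is kept in Line 3.

Fix an attack $T'\subseteq S'$ with $f(T')\le F$. We claim that for each $Q\succeq0$, there is an attack $T\subseteq S$ with $f(T)\le(1+\varepsilon)F$ and
$$\operatorname{trace}(QM(S'\setminus T'))\ge(1-3\delta)\operatorname{trace}(QM(S\setminus T)).\tag{5}$$

Put $q_j=c_j^TQc_j$, $k_i=|T'\cap S_i'|$, and $k_i^+=\lfloor(1+\delta)k_i\rfloor$. Let $T$ consist of $S\cap V_0$ and, from each $S_i$, the $k_i^+$ sensors with largest $q_j$ (all of $S_i$ if it has fewer). Then
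$$f(T)\le\delta F+(1+\delta)^2f(T')\le(1+\varepsilon)F.$$

We prove (5) class by class. Put $R=q(S_i\setminus T)$. There is nothing to prove if $R=0$. Otherwise, let $\lambda\in(0,R]$ be the largest $q_j$ in $S_i\setminus T$. Then $\lambda\phi_{S_i}(Q/\lambda)=R+k_i^+\lambda$, and so
$$q(S_i'\setminus T')\ge\lambda\phi_{S_i'}(Q/\lambda)-k_i\lambda\ge(1-\delta^2)(R+k_i^+\lambda)-k_i\lambda.$$
If $k_i\le2/\delta$, the right side is at least $(1-\delta^2-\delta^2k_i)R\ge(1-3\delta)R$. If $k_i>2/\delta$, then
$$(1-\delta^2)k_i^+\ge(1-\delta^2)(1+\delta/2)k_i\ge k_i,$$
and the right side is at least $(1-\delta^2)R$. Summing over the classes proves (5).

The attack $T$ depends on $Q$, and we remove this dependence by convexity. Take the convex hull of the matrices $(1-3\delta)M(S\setminus T)$ with $f(T)\le(1+\varepsilon)F$, and add the positive semidefinite cone. The resulting closed convex set contains $M(S'\setminus T')$. Otherwise, a separating hyperplane would give a matrix $Q\succeq0$ violating (5).

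Thus $M(S'\setminus T')\succeq(1-3\delta)M(\mu)$ for some convex combination $\mu$ of the indicator vectors of these sets $S\setminus T$. By (2) and Lemma 2,
$$J(S'\setminus T')\le\frac{(1+\delta)^4}{1-3\delta}J(\mu)\le\frac{(1+\delta)^4}{1-3\delta}J_{(1+\varepsilon)F}(S).$$
Since $T'$ was arbitrary, this bounds $J_F(S')$. Each estimate in Line 4 lies between $(1+\delta)^{-5}J_F$ and $J_F$. Hence $J_F(\hat S)\le(1+\delta)^5J_F(S')$, and (1) completes the proof. ∎

## V. Hardness with a Single Input

The following example shows why the distance rule of [1] does not extend to noisy sensors. Let $\zeta=1/z$ be the delay variable. By Cauchy–Schwarz on Taylor coefficients, a function $E$ analytic on the closed unit disc satisfies
$$\|E\|_2^2\ge(1-|\zeta_0|^2)|E(\zeta_0)|^2\qquad(|\zeta_0|<1).\tag{6}$$

**Example 1.** Let the only nonzero entries of $A\in\mathbb R^{3\times3}$ be $A_{21}=1$, $A_{31}=1/3$ and $A_{32}=2/3$. Put a unit-variance input at node 1 and a sensor at node 3. The noise-free formula of [1, Theorem 1] assigns zero *a posteriori* error to node 2.

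However, a stable causal filter $K$ estimating $x_2$ leaves the transfer function $\zeta^2[1-K(\zeta)(1+2\zeta)/3]$ from input to error. The bracket equals one at $\zeta=-1/2$. By (6), the error variance is at least $3/4$ for every $\sigma_3>0$. So the noise-free formula need not be the small-noise limit. The continuity argument in [1, Lemma 3] needs the noise-free filter to be stable, whereas here that filter has the eigenvalue $-2$.

Zeros shared by the sensors can encode covering problems. Given sets $Z_1,\dots,Z_q\subseteq[p]$, call $S\subseteq[q]$ *good* if $S\ne\emptyset$ and $\bigcap_{j\in S}Z_j=\emptyset$. The next lemma is proved in the Appendix.

**Lemma 5.** Let $p\ge2$ and $q\le2p$. In time polynomial in $p$, one can construct a stable diffusion network, written in binary, with one input, equal sensor noise variances, and distinguished nodes $1,\dots,q$. It satisfies $\Gamma\le N\le\Gamma^{O(1)}$ and, for every $S\subseteq[q]$,
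$$J(S)\le4\ \text{ if $S$ is good},\qquad J(S)\ge4\Gamma\ \text{ otherwise}.\tag{7}$$
Each of the following versions is available.

(a) The network is undirected and $\Gamma=2^{8\lceil\sqrt p\rceil}$.

(b) If every $|Z_j|\le3$, the network is undirected and $\Gamma=8p^3$.

(c) The network is directed and $\Gamma=2p+1$. In this version there is an additional node $0$, and (7) holds for $J(S\cup\{0\})$.

**Theorem 4.** There is a constant $c>0$ for which the following hold, even for stable single-input networks with equal sensor noise variances.

(a) On undirected networks, approximating GKFSP within a factor $N^c$ is NP-hard when the data are written in binary. Under ETH, it cannot be done in time $N^{o(\log N)}$.

(b) On undirected networks, approximating RGKFSP within a factor $N^c$ is NP-hard, even when $N$ and all costs are polynomial in $n$.

(c) On directed networks, approximating GKFSP within a factor $N^c$ is NP-hard, even when $N$ and all costs are polynomial in $n$.

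*Proof.* Choose $c$ so that $N^c<\Gamma$ in every version of Lemma 5. Give the nodes $1,\dots,q$ placement cost one, and give node $0$, when present, cost zero. Give all other nodes cost $H+1$.

For (a) and (c), take a graph with $q$ vertices, $p$ edges and no isolated vertex. Let $Z_j$ be the set of edges not incident to $j$. The good sets are exactly the vertex covers. If a cover of size at most $H$ exists, then (7) forces an $N^c$-approximation to return one. Vertex cover is NP-complete [22], which proves both NP-hardness claims.

Under ETH, vertex cover has no algorithm with running time $2^{o(p)}$ [21]. In version (a), $\log N=\Theta(\sqrt p)$, so $N^{o(\log N)}=2^{o(p)}$. This proves the remaining claim in (a).

For (b), take a graph whose degrees lie between one and three, and an integer $k\ge2$. Deciding whether it has an independent set of size $k$ is NP-complete [22]. Let $Z_j$ be the set of edges incident to $j$. Use unit attack costs, $H=k$, and $F=k-2$.

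If $S$ is an independent set of size $k$, every attack leaves at least two sensors with disjoint sets $Z_j$. Hence $J_F(S)\le4$. For any other feasible $S$, the attacker can leave either at most one sensor or exactly two adjacent ones. Hence $J_F(S)\ge4\Gamma$. ∎

**Remark 1.** The dimension in Theorem 1(a) has the optimal order for one input and fixed $\varepsilon$. Apply Lemma 5(a) with $q=p$ and $Z_j=[p]\setminus\{j\}$, so that $[p]$ is the only good set. Suppose that vectors of dimension $d<p$ satisfy (2). A spanner $\mathcal B$ of $c_1,\dots,c_p$ is then a proper subset of $[p]$, and $M([p])\preceq p^2M(\mathcal B)$. This gives $4\Gamma\le J(\mathcal B)\le8p^2$, which is false. Hence $d\ge p=\Omega(\log^2N)$.

## VI. Conclusion

For undirected diffusion networks with a fixed number of inputs and noisy sensors, near-optimal placement is possible in quasi-polynomial time. Under ETH, it is impossible in polynomial time. The same reduction in dimension yields schemes for sensor attack and resilient placement.

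The exponents in these schemes are large, and they are not shown to be optimal. With unit costs and fixed $\varepsilon$, a gap remains between the excluded time $N^{o(\log N)}$ and the upper bound $N^{O(\log^2N)}$. A lower bound for the attack problem and an extension to correlated sensor noise also remain open.

## Appendix

### Proof of Lemma 5

Call a real rational function *stable* if it has no pole in $|\zeta|\le1$.

**1. A criterion for large or small error.** Let $A$ be nonnegative, with column sums at most $1-1/(2X)$. Let the input enter at node $s$ with $W=1$, and let every $\sigma_j=\sigma$. Write $G_j$ for entry $j$ of $\zeta(I-\zeta A)^{-1}e_s$. Suppose that stable functions $\tilde G_j$ satisfy
$$\sum_{j\in S}|G_j-\tilde G_j|^2\le\sigma^2\quad\text{on the unit circle}.\tag{8}$$
We claim the following.

(i) If all $\tilde G_j$, $j\in S$, vanish at a point $\zeta_0$ with $|\zeta_0|<1$, then
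$$J(S)\ge\tfrac12(1-|\zeta_0|^2)|G_s(\zeta_0)|^2.$$

(ii) If $\sum_{j\in S}K_j\tilde G_j=\zeta^3$ for stable $K_j$ with $\sum_j\|K_j\|_\infty\le1/(12X\sigma)$, then $J(S)\le4$.

Since $\Sigma^*\preceq\Sigma$, it suffices to prove (i) for the *a posteriori* error and (ii) for the *a priori* error.

For (i), let $K_j$ be the transfer functions of the steady-state Kalman estimate of $x_s$. Its error variance is
$$\mathcal E=\Big\|G_s-\sum_jK_jG_j\Big\|_2^2+\sigma^2\sum_j\|K_j\|_2^2.$$
By (8) and the triangle inequality, $\|G_s-\sum_jK_j\tilde G_j\|_2^2\le2\mathcal E$. Now apply (6).

For (ii), the output of $\sum_jK_jy_j$ at time $k$ is an estimate $\hat w[k-3]$ of $w[k-3]$. By (8), its error has standard deviation at most $\sqrt2\,\sigma\sum_j\|K_j\|_\infty\le\sqrt2/(12X)$. The estimate $\sum_{t\ge3}A^te_s\hat w[k-1-t]$ of $x[k]$ uses only measurements before time $k$. Since $\|A^te_s\|\le(1-1/(2X))^t$, its root mean square error is at most
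$$\sqrt3+2X\cdot\frac{\sqrt2}{12X}<2.$$

**2. The zeros for versions (a) and (b).** Take $m=\lceil\sqrt p\rceil$ in (a) and $m=p$ in (b). Put
$$n=2p+q+3,\qquad X=200n\Gamma\,4^{\lceil p/m\rceil},\qquad\bar a=1-1/X,$$
$$\lambda=1-1/m,\qquad t_i=\frac{\lambda^i}{200p\Gamma},\qquad a_i=1-t_i\quad(i\in[p]).$$
Since $\lambda^m\ge1/4$, we have $a_i\le\bar a$. For every $i\in[p]$ and $j\in[q]$,
$$\prod_{l\in Z_j\setminus\{i\}}\Big|\frac{1-a_ia_l}{a_i-a_l}\Big|\le\Gamma.\tag{9}$$
Indeed, the factor with $|i-l|=k$ is at most $(1+\lambda^k)/(1-\lambda^k)\le2m$. This proves (9) in (b). In (a), use $\lambda\le e^{-1/m}$ to bound the logarithm of the product by
$$2\sum_{k\ge1}\ln\frac{1+\lambda^k}{1-\lambda^k}=4\sum_{l\text{ odd}}\frac{\lambda^l}{l(1-\lambda^l)}\le4m\sum_{l\text{ odd}}\frac1{l^2}=\frac{\pi^2m}{2}\le\ln\Gamma.$$

Define
$$b_i(\zeta)=\frac{\zeta+a_i}{1+a_i\zeta},\qquad\Theta_j=\prod_{i\in Z_j}b_i.$$
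These functions have modulus one on the unit circle. Expand in partial fractions:
$$\frac{\Theta_j(\zeta)}{1-\bar a\zeta}=\frac{\Theta_j(1/\bar a)}{1-\bar a\zeta}+\sum_{i\in Z_j}\frac{\nu_{ji}}{1+a_i\zeta}.\tag{10}$$
The number $|\nu_{ji}|$ equals $(1-a_i^2)/(a_i+\bar a)$ times the product in (9). Thus $|\nu_{ji}|\le2t_i\Gamma$, and $\sum_i|\nu_{ji}|\le1/100$. Also, $1\le\Theta_j(1/\bar a)\le(1+1/X)^p\le2$.

**3. The undirected network.** The nodes are $s,s',o$, the pairs $i^+,i^-$ for $i\in[p]$, and the distinguished nodes $j\in[q]$. Define a block diagonal matrix $A_0$ using the blocks
$$\frac12\begin{bmatrix}\bar a-a&\bar a+a\\\bar a+a&\bar a-a\end{bmatrix},$$
with $a=\bar a$ on $(s,s')$ and $a=a_i$ on $(i^+,i^-)$. Its diagonal entry is $\bar a$ at $o$ and zero at each $j$.

The matrix $R(\zeta)=\zeta(I-\zeta A_0)^{-1}$ has norm at most $X$ on the closed unit disc. Its relevant entries are
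$$R_{ss}=\frac{\zeta}{1-\bar a^2\zeta^2},\qquad R_{oo}=\frac{\zeta}{1-\bar a\zeta},\qquad R_{jj}=\zeta,$$
$$R_{i^\pm i^+}=\frac\zeta2\Big(\frac1{1-\bar a\zeta}\pm\frac1{1+a_i\zeta}\Big).$$

Let $E$ be the symmetric nonnegative matrix with the following edges:

- Join $s$ to $o$ and to every $i^+$ with weight one.
- For $i\in Z_j$, join $j$ to $i^+$ or $i^-$, according to the sign of $\nu_{ji}$, with weight $2|\nu_{ji}|$.
- Join $j$ to $o$ with weight $\Theta_j(1/\bar a)-\sum_i|\nu_{ji}|\ge1/2$.

The row sums of $E$ are at most $2n\le X$. Put $\beta=X^{-20}$ and $\sigma=X^{-52}$. Obtain $A$ by rounding every entry of $A_0+\beta E$ down to a multiple of $X^{-58}$. Then $A$ is symmetric and nonnegative, its graph is connected, and its row sums are at most $1-1/(2X)$. With $D_i=X^{58}$, we have $\Gamma\le N=nX^{58}\le\Gamma^{O(1)}$.

Before rounding, the transfer matrix is $\sum_{k\ge0}R(\beta ER)^k$, where $\|\beta ER\|\le X^{-18}$. The terms with $k=0,1$ have zero $(j,s)$ entry. By (10), the $(j,s)$ entry of the term with $k=2$ is
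$$\tilde G_j=\frac{\beta^2\zeta^3\,\Theta_j(\zeta)}{(1-\bar a\zeta)(1-\bar a^2\zeta^2)}.$$
The terms with $k\ge3$ have total norm at most $2X^{-53}$. By the resolvent identity, rounding changes the transfer matrix by at most $(2X)^2nX^{-58}\le X^{-53}$. Thus (8) holds. The same estimates give $|G_s-R_{ss}|\le2X^{-17}+X^{-53}\le1/4$ on the closed disc.

*Suppose that $S$ is not good.* Some $i$ belongs to $Z_j$ for every $j\in S$, so the corresponding $\tilde G_j$ all vanish at $-a_i$. Moreover,
$$|G_s(-a_i)|\ge\frac{a_i}{1-a_i^4}-\frac14\ge\frac1{4t_i}-\frac12\ge\frac1{5t_i}.$$
Since $1-a_i^2\ge t_i$, claim (i) gives $J(S)\ge1/(50t_i)\ge4\Gamma$.

*Suppose that $S$ is good.* Fix $j_0\in S$. For each $i\in Z_{j_0}$, choose $j(i)\in S$ with $i\notin Z_{j(i)}$, and put $L_i=\Theta_{j_0}/b_i$. Define
$$\Phi=\sum_{i\in Z_{j_0}}\frac{L_i}{L_i(-a_i)\,\Theta_{j(i)}(-a_i)}\,\Theta_{j(i)}.$$
By (9), each coefficient of $\Theta_{j(i)}$ in this sum has maximum modulus at most $\Gamma^2$. The function $\Phi$ equals one at every zero of $\Theta_{j_0}$. Hence $(1-\Phi)/\Theta_{j_0}$ is stable, with maximum modulus at most $1+p\Gamma^2$.

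The identity
$$1=\Phi+\frac{1-\Phi}{\Theta_{j_0}}\,\Theta_{j_0}$$
therefore expresses $1$ as a combination of the $\Theta_j$, $j\in S$, with stable coefficients whose maximum moduli sum to at most $1+2p\Gamma^2\le X^2$. Multiply these coefficients by $\beta^{-2}(1-\bar a\zeta)(1-\bar a^2\zeta^2)$. This gives $\sum_jK_j\tilde G_j=\zeta^3$ with
$$\sum_j\|K_j\|_\infty\le4X^{42}\le1/(12X\sigma).$$
Claim (ii) gives $J(S)\le4$. This proves versions (a) and (b).

**4. The directed network.** Now put $L=\Gamma=2p+1$, $X=128L^3$, $\bar a=1-1/X$, $\sigma=X^{-8}$, and $Z_0=[p]$. Take a directed cycle $s_0,\dots,s_{L-1}$ with all weights $\bar a$, and put the input at $s=s_0$. For $j=0,\dots,q$, add a node $j$ and an edge from each $s_t$ to $j$ with weight
$$X^{-2}\bar a^{-2t}\theta_{jt},\qquad\theta_{jt}=p+\sum_{i\in[p]\setminus Z_j}\cos(2\pi it/L).$$
These weights lie in $[0,2L/X^2]$. The row sums are therefore at most one, and the column sums are at most $1-1/(2X)$.

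The transfer function to $s_t$ is $\zeta(\bar a\zeta)^t/(1-\bar a^L\zeta^L)$. The transfer function to $j$ is
$$\tilde G_j=\frac{\zeta^2P_j(\zeta)}{1-\bar a^L\zeta^L},\qquad P_j(\zeta)=X^{-2}\sum_{t=0}^{L-1}\theta_{jt}(\zeta/\bar a)^t.$$
Obtain $A$ by lowering each weight into a node $j$, by at most $2X^{-11}$, to a nonnegative multiple of $X^{-11}$. Each transfer function changes by at most $2LX^{-10}$, so (8) holds. With $D_i=X^{11}$, we have $\Gamma\le N\le\Gamma^{O(1)}$.

For $1\le|i|\le p$, put $\zeta_i=\bar a\exp(2\pi\sqrt{-1}\,i/L)$. Orthogonality of the roots of unity gives
$$P_j(\zeta_i)=\begin{cases}0,&|i|\in Z_j,\\L/(2X^2),&|i|\notin Z_j.\end{cases}$$
If $S$ is not good, all $\tilde G_j$ with $j\in S\cup\{0\}$ vanish at some $\zeta_i$. At this point, $|G_s|=\bar a/(1-\bar a^{2L})\ge X/(4L)$. Claim (i) gives
$$J(S\cup\{0\})\ge X/(32L^2)=4\Gamma.$$

If $S$ is good, choose $j(i)\in S$ with $i\notin Z_{j(i)}$ for each $i\in[p]$. Put
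$$\ell_i(\zeta)=\frac1L\sum_{t=0}^{L-1}(\zeta/\zeta_i)^t,\qquad\Phi=\frac{2X^2}{L}\sum_{i=1}^p(\ell_i+\ell_{-i})P_{j(i)}.$$
The real polynomial $\Phi$ equals one at all $2p$ points $\zeta_i$. These are exactly the zeros of
$$P_0=pX^{-2}\,\frac{(\zeta/\bar a)^L-1}{\zeta/\bar a-1}.$$
On the unit circle, $|\ell_i|\le2$, $|P_j|\le1$, and $|P_0|\ge X^{-2}(\bar a^{-L}-1)/3\ge X^{-3}$. Thus $(1-\Phi)/P_0$ is a polynomial of maximum modulus at most $5X^5$.

As before, $1$ is a combination of the $P_j$, $j\in S\cup\{0\}$, with stable coefficients whose maximum moduli sum to at most $4X^2+5X^5$. Multiplying these coefficients by $\zeta(1-\bar a^L\zeta^L)$ gives $\sum_jK_j\tilde G_j=\zeta^3$ with $\sum_j\|K_j\|_\infty\le X^6\le1/(12X\sigma)$. Claim (ii) gives $J(S\cup\{0\})\le4$, which proves version (c). ∎
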